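# On the Statistical Limits of the Frank-Wolfe Method in Robust and Private Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate the last Frank-Wolfe iterate can be when each step uses a fresh noisy gradient and all steps share one privacy or sampling budget. Suppose a smooth, strongly convex objective is minimized at a boundary point of a smooth, strongly convex set of dimension at least two. Under Gaussian noise, the best excess risk is of order $\nu/(r^2+\sqrt{\nu})$. Here, $r\le 1$ is the smallest gradient norm over the set, and $\nu\le1$ is the mean squared error of a gradient that uses the whole budget. The lower bound holds for every such problem and all predetermined learning rates, provided the output does not put most of its weight on a single point.

For private generalized linear models constrained to a ball with the true parameter on its boundary, this gives the sharp excess empirical risk $1/(n\epsilon)$. For well-conditioned, heavy-tailed linear regression over a ball with sample splitting, it gives the sharp worst-case error $(p/n)^{1/4}$. Both rates hold up to logarithmic factors and improve those of Marchis and Loh. Without strong convexity of the objective, we show that the classical private rate $(n\epsilon)^{-2/3}$ is nearly tight on a disc, for non-increasing learning rates and a worst-case initial point.

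## 1 Introduction

Private and robust estimators are often built by running a gradient method on inexact gradients. For privacy, each gradient is perturbed with Gaussian noise [1, 14]. For heavy-tailed data, each gradient is estimated robustly from its own part of the sample [12]. In both cases, more iterations mean noisier gradients. Balancing the two sources of error for the Frank-Wolfe method gives excess risk $\widetilde O((n\epsilon)^{-2/3})$ under privacy [14] and $O(n^{-1/3})$ with fresh minibatches [6].

Marchis and Loh [10] obtained better guarantees over strongly convex sets. Their accelerated method uses a constant learning rate proportional to a lower bound on the gradient norm. To secure this bound, they optimize over a ball whose radius $D$ is slightly smaller than $\|\theta^*\|$. They ask three questions: whether the gradient bound can be dropped, whether the private rate $1/(n\epsilon)$ can be recovered as $D\uparrow\|\theta^*\|$, and whether a Frank-Wolfe variant can reach the parametric rate in heavy-tailed regression.

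We answer these questions for the family containing both their method and the classical one: Frank-Wolfe with predetermined learning rates and one fresh gradient per step. Table 1 summarizes the results.

| Setting and quantity bounded | FW [10, 14] | Accelerated FW [10] | Sharp rate |
|---|---|---|---|
| Private GLM, $D\uparrow\lVert\theta^*\rVert$, excess empirical risk | $(n\epsilon)^{-2/3}$ | $n^{-4/5}\epsilon^{-1}$ | $(n\epsilon)^{-1}$, Theorem 4 |
| Private GLM, $D\uparrow\lVert\theta^*\rVert$, parameter error | $(n\epsilon)^{-1/3}$ | $n^{-2/5}\epsilon^{-1/2}$ | $(n\epsilon)^{-1/2}$, Theorem 4 |
| Private GLM, fixed $D<\lVert\theta^*\rVert$, excess empirical risk | $(n\epsilon)^{-2/3}$ | $(n\epsilon)^{-1}$ | $(n\epsilon)^{-2}$, Theorem 4 |
| Heavy-tailed regression, worst-case parameter error | $n^{-1/6}$ | $n^{-1/5}$ | $n^{-1/4}$, Theorem 5 |
| Private least squares on a disc, worst-case excess empirical risk | $(n\epsilon)^{-2/3}$ | Not applicable | $(n\epsilon)^{-2/3}$, Theorem 3 |

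**Table 1.** Rates up to logarithmic factors, for fixed $p\ge2$. The lower bounds are in expectation. They cover non-degenerate schedules (Definition 2) in the first three rows, all schedules in the fourth, and non-increasing schedules with a worst-case initial point in the fifth.

Our main result is the lower bound of Section 3.2. It applies to each smooth, strongly convex problem on a smooth, strongly convex set with a boundary minimizer. It holds from any initial point, including the minimizer itself. The learning rates need not be monotone, and the budget may be divided adaptively. When the gradient vanishes at the minimizer, the error of Frank-Wolfe is the square root of the error of projected gradient descent, up to logarithmic factors.

In Section 3.1, we give a matching upper bound that needs no lower bound on the gradient. In the first, second and fourth rows of Table 1, the classical learning rate $2/(t+2)$ already attains the sharp exponent. The advantage of acceleration in those rows therefore comes from the earlier analysis rather than from the algorithm.

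Fast noiseless convergence over strongly convex sets goes back to Levitin and Polyak [9] and Garber and Hazan [3]. It was extended to predetermined learning rates in [15, 16]. Our upper bound combines their descent argument with the stability of linear optimization over curved sets, which Huang et al. [7] used in online learning. Rector-Brooks et al. [13] give stochastic upper bounds over such sets for a variant that averages gradients. Conditional gradient sliding [8] has optimal sample complexity, but solves many linear problems per gradient and lies outside our family.

The closest lower bounds we know of concern exact gradients. Halbey et al. [5] prove an $\Omega(T^{-2})$ bound on the ball for line search and short steps, from a carefully chosen initial point. They also note that suitable learning rates solve their instance in two steps. Grimmer and Liu [4] bound the number of linear optimizations needed over specially constructed high-dimensional sets. Neither result gives a statistical lower bound for arbitrary learning rates on a ball. Our proof does not count iterations. It shows instead that the noise injected by each step has a cost that later steps cannot remove.

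## 2 Preliminaries

Throughout, $p\ge2$, $\|\cdot\|$ is the $\ell_2$-norm, and $\mathbb B_2(D)$ is the centered ball of radius $D$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the parameters $\alpha,\rho,\tau_l,\tau_u$ below and, in Section 4, on the model constants of Section 2.3.

### 2.1 Preliminaries on Optimization

Let $\mathcal C\subseteq\mathbb R^p$ be compact and convex, with non-empty interior.

**Definition 1.** The set $\mathcal C$ is *$\alpha$-strongly convex* if, for all $x,y\in\mathcal C$ and $q\in[0,1]$, it contains the ball of radius $\frac\alpha2 q(1-q)\|x-y\|^2$ around $qx+(1-q)y$. For such a set and $u\neq0$, let $V(u)=\arg\max_{v\in\mathcal C}u^Tv$. The set is *$\rho$-smooth* if $\|V(u)-V(u')\|\ge\rho\|u-u'\|$ for all unit vectors $u,u'$.

For $\mathbb B_2(D)$, we may take $\alpha=1/D$ and $\rho=D$. Setting $y=V(u)$ in the definition and letting $q\to0$ gives
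$$
u^T(V(u)-x)\ge\frac\alpha2\|u\|\,\|V(u)-x\|^2,\qquad x\in\mathcal C.\tag{1}
$$
Every boundary point equals $V(e)$ for some unit vector $e$, so $\mathcal C$ has diameter at most $2/\alpha$.

Let $F:\mathbb R^p\to\mathbb R$ be convex and differentiable. We call $F$ *$\tau_u$-smooth* if $\nabla F$ is $\tau_u$-Lipschitz on $\mathcal C$, and *$\tau_l$-strongly convex* if $F-\frac{\tau_l}2\|\cdot\|^2$ is convex on $\mathcal C$. We write $\theta_*$ for a minimizer over $\mathcal C$, and set $r=\min_{\theta\in\mathcal C}\|\nabla F(\theta)\|$.

> **Algorithm 1 (Noisy Frank-Wolfe).** Fix $\theta_0\in\mathcal C$ and a *schedule* $\eta_0,\dots,\eta_{T-1}\in[0,1]$ in advance. For $t=0,\dots,T-1$:
>
> 1. Obtain a noisy gradient $g_t=\nabla F(\theta_t)+\xi_t$.
> 2. Find $v_t\in\arg\min_{v\in\mathcal C}g_t^Tv$.
> 3. Set $\theta_{t+1}=(1-\eta_t)\theta_t+\eta_tv_t$.
>
> Return $\theta_T$.

Let $h_t=F(\theta_t)-F(\theta_*)$. Define $\Pi_t=\prod_{j=t}^{T-1}(1-\eta_j)$ and $\pi_t=\eta_t\Pi_{t+1}=\Pi_{t+1}-\Pi_t$. For every $t$, the output is the convex combination
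$$
\theta_T=\Pi_t\theta_t+\sum_{j=t}^{T-1}\pi_jv_j.\tag{2}
$$

**Definition 2.** A schedule is *non-degenerate* if $\Pi_0\le\frac78$ and $\pi_t\le\frac34$ for all $t$.

Examples are $\eta_t=2/(t+2)$ with $T\ge2$, and any constant rate $\eta\le3/4$ with $T\ge1/\eta$.

### 2.2 Noise Budgets and Differential Privacy

Let $\mathcal F_t$ be the history before $g_t$ is drawn. Positive, $\mathcal F_t$-measurable noise levels $\sigma_t$ *have budget $\nu$* if, almost surely,
$$
\sum_{t=0}^{T-1}\sigma_t^{-2}\le\nu^{-1}.\tag{3}
$$
By *Gaussian noise with budget $\nu$*, we mean that $\xi_t\sim N(0,\sigma_t^2I_p/p)$ given $\mathcal F_t$, for such noise levels. An equal split gives $\sigma_t^2=T\nu$.

Condition (3) is the composition rule for the Gaussian mechanism. Suppose $F$ is an average of $n$ losses that are $L_2$-Lipschitz, and the $\sigma_t$ are fixed. By [2], Algorithm 1 then satisfies zero-concentrated differential privacy with parameter $z=2pL_2^2/(n^2\nu)$, and is hence $(z+2\sqrt{z\log(1/\delta)},\delta)$-DP. For $\epsilon\le1$ and $\delta\le1/3$, it is therefore $(\epsilon,\delta)$-DP when
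$$
\nu=18pL_2^2\omega^2,\qquad\omega:=\frac{\sqrt{\log(1/\delta)}}{n\epsilon}.\tag{4}
$$
Algorithms 2 and 3 of [10] add at least this much noise, so they satisfy (3).

### 2.3 The Statistical Models

**Generalized linear models (GLMs).** As in [10], the data $\mathcal D_n$ are i.i.d., with $\|x\|\le L_x$, $|y|\le K_y$, $\Sigma=\mathbb E[xx^T]\succ0$, and $\mathbb E[y\mid x]=\Phi'(x^T\theta^*)$. We assume $|\Phi'|\le K_{\Phi'}$, and that $\Phi''$ is positive, bounded, even, and non-increasing on $[0,\infty)$. The objective is
$$
\mathcal L(\theta)=\frac1n\sum_{i=1}^n\left(\Phi(x_i^T\theta)-y_ix_i^T\theta\right),
$$
with $L_2=(K_{\Phi'}+K_y)L_x$. We treat $p$, $\theta^*\ne0$, and the other model parameters as constants.

**Linear regression.** Here, $y=x^T\theta^*+w$, where $x$ and $w$ are independent and centered. We assume $\mathbb E[w^2]\lesssim1$ and $\mathbb E[(u^Tx)^4]\lesssim1$ for unit vectors $u$, and that the eigenvalues of $\Sigma$ lie in $[\tau_l,\tau_u]$. We track the dependence on $p$. The objective is the risk $\frac12\mathbb E[(y-x^T\theta)^2]$.

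Step $t$ uses $n_t\ge1$ fresh samples, where $\sum_tn_t\le n$. The estimator $G_{MOM}$ forms $b_t\le n_t$ blocks of $\lfloor n_t/b_t\rfloor$ sample gradients and returns the geometric median of the block means. If the medians form a segment, it returns the midpoint. The case $b_t=1$ is the usual minibatch gradient.

## 3 Sharp Rates for Noisy Frank-Wolfe

### 3.1 Upper Bound

Our first result holds for arbitrary errors $\xi_t$ and any location of $\theta_*$. It is proved in Appendix B.1.

**Theorem 1.** *Let $\mathcal C$ be $\alpha$-strongly convex, and let $F$ be convex and $\tau_u$-smooth.*

*(i) With a constant learning rate $\eta\in(0,1]$, Algorithm 1 satisfies*
$$
h_T\le H+\left(1-\frac\eta2\right)^Th_0+\frac3{4\tau_u}\sum_{t=0}^{T-1}\left(1-\frac\eta2\right)^{T-1-t}\|\xi_t\|^2
$$
*in each of two cases: with $H=0$ if $\eta\le\frac{\alpha r}{4\tau_u}$, and with $H=\frac{32\tau_u^2\eta^2}{\alpha^2\tau_l}$ if $F$ is $\tau_l$-strongly convex.*

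*(ii) If $F$ is $\tau_l$-strongly convex and $\eta_t=\frac2{t+2}$, then*
$$
h_T\lesssim\frac{h_0+\log^2(T+2)}{T^2}+\sum_{t=0}^{T-1}\|\xi_t\|^2.
$$

**Remark 1.** The first case of (i) has the assumptions and learning rate of Theorem 1 in [10]. The error there is linear in $\|\xi_t\|$, while here it is quadratic. The noise moves $v_t$ along the boundary, in a direction nearly orthogonal to the gradient.

### 3.2 Lower Bound

We now state the main result, which is proved in Appendix B.2.

**Theorem 2.** *Let $\mathcal C$ be $\alpha$-strongly convex and $\rho$-smooth, and let $F$ be $\tau_u$-smooth and $\tau_l$-strongly convex. Run Algorithm 1 from any initial point, with any non-degenerate schedule and Gaussian noise with budget $\nu\le1$.*

*(i) Every boundary point $\theta^\circ$ of $\mathcal C$ satisfies*
$$
\mathbb E\|\theta_T-\theta^\circ\|+\|\nabla F(\theta^\circ)\|\gtrsim\nu^{1/4}.
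$$

*(ii) If $\theta_*$ lies on the boundary of $\mathcal C$, then*
$$
\mathbb E[h_T]\gtrsim\frac\nu{r^2+\sqrt\nu}.
$$

**Remark 2.** The following heuristic explains the exponent when $r=0$. At distance $d$ from $\theta_*$, noise of size $\sigma$ rotates the gradient by an angle of about $\sigma/d$. An average of the resulting boundary points lies at depth $(\sigma/d)^2$, so we need $\sigma^2\lesssim d^3$. Stable steps have length at most about $d$, and taking $1/d$ of them forces $\sigma^2\gtrsim\nu/d$. Hence $d^4\gtrsim\nu$.

The difficulty is to exclude schedules that take a few long, accurate steps and repair the damage with many short, cheap ones. The proof does this with a potential that is almost non-decreasing along the trajectory.

**Remark 3.** Non-degeneracy cannot be dropped from a statement about every instance. On $\mathbb B_2(1)$, take $F(\theta)=\frac12\|\theta-e_1\|^2$ and $\theta_0=0$. A single step with $\eta_0=1$ then gives $\mathbb E[h_1]\le2\nu$.

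### 3.3 Optimality

The two theorems match, and degenerate schedules do not help in the worst case. The proof is in Appendix B.3.

**Corollary 1.** *Consider Gaussian noise with budget $\nu\le1$.*

*(i) In the setting of Theorem 2(ii), with $r\le1$, the infimum of $\mathbb E[h_T]$ over non-degenerate schedules and noise levels is of order $\nu/(r^2+\sqrt\nu)$. This order is attained by a constant learning rate $\eta\asymp r+\nu^{1/4}$.*

*(ii) Let $\mathcal C=\mathbb B_2(1)$ and $F(\theta)=\frac12\|\theta-\theta_*\|^2$. The infimum of $\sup_{\theta_*\in\mathcal C}\mathbb E[h_T]$ over all initial points, schedules, and noise levels is of order $\sqrt\nu$.*

Thus, the choice $\eta\asymp r$ of [10] is optimal among non-degenerate schedules when $r\ge\nu^{1/4}$. Below this threshold, a gradient lower bound brings no further benefit.

### 3.4 Objectives Without Strong Convexity

Theorem 1 replaces the gradient lower bound with strong convexity of $F$. The next example shows that we cannot drop both. Let $P=I_p-e_1e_1^T$. The proof is in Appendix B.4.

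**Theorem 3.** *Let $\nu$ be smaller than a suitable absolute constant, and let $\lambda=\nu^{1/3}$. On $\mathcal C=\mathbb B_2(1)$, consider the convex, $1$-smooth objective*
$$
F(\theta)=\frac\lambda6(2-e_1^T\theta)^2+\frac12\|P\theta\|^2.
$$
*Suppose $e_1^T\theta_0=0$ and $\|\theta_0\|\ge\lambda$. For every non-increasing schedule and Gaussian noise with budget $\nu$,*
$$
\mathbb E[h_T]\ge\frac{c\,\nu^{1/3}}{\log^4(1/\nu)},
$$
*where $c>0$ is an absolute constant.*

**Remark 4.** For $p=2$ and even $n$, this $F$ is the mean squared error loss $\frac1{2n}\sum_i(y_i-x_i^T\theta)^2$ of the bounded data $x_i=(\sqrt{\lambda/3},(-1)^i)$ and $y_i=2\sqrt{\lambda/3}$. By (4), the rate $\widetilde O((n\epsilon)^{-2/3})$ of [14] is tight for non-increasing schedules, even on a disc. Private SGD achieves $\widetilde O(1/(n\epsilon))$ on the same problem [1].

## 4 Robust and Private Estimation

### 4.1 Private Estimation in GLMs

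Let $\mathcal B=\mathbb B_2(\|\theta^*\|)$. The following result is proved in Appendix C.1.

**Theorem 4.** *Consider the GLM of Section 2.3, with $\epsilon\le1$, $\delta\le1/n$, and $n$ sufficiently large. Run Algorithm 1 on $\mathcal L$ over $\mathcal C=\mathbb B_2(D)$, using Gaussian noise with the budget (4), and assume $\nu\le1$.*

*(i) For $D=\|\theta^*\|$, a constant learning rate $\eta\asymp\sqrt\omega$ and suitable $T$ and noise levels give an $(\epsilon,\delta)$-DP output with*
$$
\mathbb E\Big[\mathcal L(\theta_T)-\min_{\mathcal B}\mathcal L\Big]\lesssim\omega,\qquad\mathbb E\|\theta_T-\theta^*\|\lesssim\sqrt\omega.
$$

*(ii) For every $0<D\le\|\theta^*\|$, every non-degenerate schedule, and all noise levels, these two quantities are $\gtrsim\omega$ and $\gtrsim\sqrt\omega$, respectively.*

*(iii) Let $D\in(0,\|\theta^*\|)$ be a constant. The infimum of $\mathbb E[\mathcal L(\theta_T)-\min_{\mathcal C}\mathcal L]$ over non-degenerate schedules and noise levels is of order $\omega^2$. This order is attained by an $(\epsilon,\delta)$-DP output with $T\lesssim\log n$.*

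**Remark 5.** Part (i) recovers the rate $1/(n\epsilon)$ sought in [10], although with polynomially many iterations. For constant $\epsilon$ and polynomially small $\delta$, the parameter error is $\widetilde O(n^{-1/2})$. Part (ii) shows that shrinking the ball cannot improve these rates. Part (iii) shows that the rate in Theorem 7 of [10], whose optimality was left open, can be squared.

### 4.2 Heavy-Tailed Estimation in Linear Models

The error of $G_{MOM}$ is not Gaussian, but our argument still applies. The next result is proved in Appendix C.2.

**Theorem 5.** *Consider linear regression with $G_{MOM}$ gradients and $n\ge p\ge2$.*

*(i) Let $\mathcal C$ be $\alpha$-strongly convex with $\theta^*\in\mathcal C$, and let $\zeta\in(0,1)$. Take $\eta_t=\frac2{t+2}$, $T=\lceil(n/p)^{1/4}\rceil$, and $n_t=\lfloor n/T\rfloor$. Use $b(\zeta/T)$ blocks as in Lemma 2, and assume $n_t\ge2b(\zeta/T)$. With probability at least $1-\zeta$,*
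$$
\|\theta_T-\theta^*\|\lesssim(p/n)^{1/4}\log(n/\zeta).
$$

*(ii) Let $x\sim N(0,I_p)$ and $w\sim N(0,1)$. Allow any adaptively chosen batch sizes and at most $b$ blocks per step. If $\|\theta^*\|=1$, $\mathcal C=\mathbb B_2(D)$ with $0<D\le1$, and the schedule is non-degenerate, then*
$$
\mathbb E\|\theta_T-\theta^*\|\ge c\min\{(p/n)^{1/4},\,b^{-3}\},
$$
*for an absolute constant $c>0$. For $D=1$ and an arbitrary schedule, the same bound holds for some $\theta^*\in\mathcal C$.*

**Remark 6.** The usual choice is $b=O(\log(n/\zeta))$, so for fixed $p$ and $\zeta$ the minimum is eventually $(p/n)^{1/4}$. The exponents $1/6$ and $1/5$ of [10] can thus be raised to $1/4$, but no further. Projected gradient descent attains $\widetilde O(\sqrt{p/n})$ with the same gradient estimator [12], and the gap is present even for Gaussian data.

## 5 Conclusion

For smooth, strongly convex problems with a boundary minimizer, we have identified the best accuracy that non-degenerate tuning of noisy Frank-Wolfe can achieve. Our lower bounds concern Algorithm 1 and are not minimax bounds over all estimators. They do not cover data-dependent learning rates or stopping, averaging of gradients or iterates, or enlarging the set so that the minimizer lies deep inside it. We do not know whether monotonicity can be removed from Theorem 3. The sharp dependence on the condition number in Corollary 1 also remains open.

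## Appendix A: Auxiliary Results

We begin with a standard Gaussian small-ball estimate and its consequence for directions.

**Lemma 1.** *Let $x>0$.*

*(i) Every Gaussian vector $Z$ with $\mathbb E\|Z\|^2>0$ satisfies $\mathbb P(\|Z\|^2\le x^2\mathbb E\|Z\|^2)\le2x$.*

*(ii) Let $Z\sim N(G,\sigma^2I_p/p)$, let $u$ be a unit vector, and let $Q=I_p-uu^T$. If $\lambda>0$ and $\lambda\ge|u^TG|$, then*
$$
\mathbb P\left(\frac{\|QZ\|}{\|Z\|}\le x\min\left\{1,\frac{\max\{\|QG\|,\sigma\}}\lambda\right\}\right)\le5x.
$$

*Proof.* For $Z_1\sim N(m,v)$ and $k>0$,
$$
\mathbb E\exp(-kZ_1^2)=(1+2kv)^{-1/2}\exp\left(-\frac{km^2}{1+2kv}\right)\le(1+2k(v+m^2))^{-1/2}.
$$
Diagonalizing the covariance and multiplying gives $\mathbb E\exp(-k\|Z\|^2)\le(2k\mathbb E\|Z\|^2)^{-1/2}$. Markov's inequality with $k=1/(2x^2\mathbb E\|Z\|^2)$ proves (i).

For (ii), let $M$ denote the minimum in the statement, and assume $x\le1/5$. Considering $\sigma\le\lambda$ and $\sigma>\lambda$ separately, we have
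$$
\frac{\mathbb E\|QZ\|^2}{\mathbb E(u^TZ)^2}\ge\frac{\|QG\|^2+\sigma^2/2}{\lambda^2+\sigma^2/2}\ge\frac{M^2}3.
$$
The event in (ii) implies $\|QZ\|\le\sqrt2\,xM|u^TZ|$. Since $QZ$ and $u^TZ$ are independent, (i) bounds its probability by $2\sqrt6\,x\le5x$. ∎

**Lemma 2** (Minsker [11], in the form given in [10, Appendix D.2]). *For each $\zeta\in(0,1)$, there is an integer $b(\zeta)\le1+3.5\log(1/\zeta)$ with the following property. Given $m\ge2b(\zeta)$ i.i.d. vectors with covariance $S$, the $G_{MOM}$ estimator with $b(\zeta)$ blocks is within $11\sqrt{\operatorname{tr}(S)\log(1.4/\zeta)/m}$ of their expectation, with probability at least $1-\zeta$.*

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 1

Fix $\kappa\in(0,1/2]$. Let $G=-\nabla F(\theta_t)$ and $\lambda_t=2\tau_u\eta_t/(\alpha\kappa)$.

**Case 1: $\|G\|\ge\lambda_t$.** Set $A=G^T(V(G)-\theta_t)$ and $E=G^T(V(G)-v_t)$. Convexity gives $A\ge h_t$. The optimality of $v_t$ and (1) give
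$$
E\le\|\xi_t\|\,\|V(G)-v_t\|\le\|\xi_t\|\sqrt{\frac{2E}{\alpha\lambda_t}},
$$
so $E\le2\|\xi_t\|^2/(\alpha\lambda_t)$. Again by (1), we have $\|v_t-\theta_t\|^2\le4(A+E)/(\alpha\lambda_t)$. Smoothness now implies
$$
h_{t+1}\le h_t-\eta_t(A-E)+\kappa\eta_t(A+E)\le(1-(1-\kappa)\eta_t)h_t+\frac{3\kappa}{2\tau_u}\|\xi_t\|^2.\tag{5}
$$

**Case 2: $\|G\|<\lambda_t$, with $F$ strongly convex.** Here, $h_t\le\lambda_t^2/(2\tau_l)$, and the step has length at most $2\eta_t/\alpha\le\lambda_t/(2\tau_u)$. Hence,
$$
h_{t+1}\le\frac{\lambda_t^2}{2\tau_l}+\frac{\lambda_t^2}{2\tau_u}+\frac{\lambda_t^2}{8\tau_u}\le\frac{2\lambda_t^2}{\tau_l}.\tag{6}
$$

Apply (6) at the last step where Case 2 occurs, if there is one, and iterate (5) over the remaining steps. Taking $\kappa=1/2$ proves (i), since Case 2 never occurs when $\eta\le\alpha r/(4\tau_u)$.

For (ii), take $\kappa=1/(2\log(T+2))$. Then $\lambda_t\lesssim\log(T+2)/(t+2)$, and
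$$
\prod_{j=t}^{T-1}(1-(1-\kappa)\eta_j)\le\left(\frac{t+2}{T+2}\right)^{2-2\kappa}\le3\left(\frac{t+2}{T+2}\right)^2.
$$
The same iteration gives the result. ∎

### B.2 Proof of Theorem 2

We prove a more general statement, which we also use for $G_{MOM}$. Fix a unit vector $e$, and let $\theta^\circ=V(e)$ and $\gamma=\|\nabla F(\theta^\circ)\|$. Assume $g_t\neq0$ almost surely, and define
$$
G_t=-\nabla F(\theta_t),\qquad a_t=\frac{G_t}{\|G_t\|},\qquad u_t=-\frac{g_t}{\|g_t\|},
$$
with $a_t=e$ if $G_t=0$. Thus, $v_t=V(u_t)$. For some $s\in(0,1]$, we require the law of $u_t$ given $\mathcal F_t$ to satisfy two conditions, where $\sigma_t/0=\infty$:

- **(N1)** $\mathbb E[\|u_t-e\|^2\mid\mathcal F_t]\ge\frac12\|a_t-e\|^2$.
- **(N2)** $\mathbb P\left(\|u_t-u\|\ge\min\left\{s,\frac{\sigma_t}{10\|G_t\|}\right\}\,\middle|\,\mathcal F_t\right)\ge\frac14$ for every unit vector $u$.

**Proposition 1.** *Let $\mathcal C$, $F$, and the schedule be as in Theorem 2. Assume (N1), (N2), and (3). Then*
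$$
\mathbb E\|\theta_T-\theta^\circ\|+\gamma\gtrsim\min\{s^2,\nu^{1/4}\}.
$$
*If also $-\nabla F(\theta^\circ)=\gamma e$, so that $\theta^\circ=\theta_*$, then $\mathbb E[h_T]\gtrsim\min\{s^4,\nu/(r^2+\sqrt\nu)\}$.*

*Proof.* The sequence $\Pi_t$ increases from $\Pi_0\le7/8$ to $\Pi_T=1$, in increments of at most $3/4$. Hence, $\Pi_{t_0}\in[1/8,7/8]$ for some $t_0$. All sums below run over $t_0\le t<T$, and all maxima over $t_0\le t\le T$. For $S=\sum\eta_t$, the inequalities $1-S\le\Pi_{t_0}\le\exp(-S)$ give $1/8\le S\le3$.

**Step 1: The final depth controls the earlier directions.** Let $d_t=e^T(\theta^\circ-\theta_t)$ and $c_t=e^T(\theta^\circ-v_t)$. Both are non-negative, so (2) implies
$$
\max d_t\le8d_T,\qquad\sum\eta_tc_t\le8d_T.
$$
By (1) and the smoothness of $\mathcal C$,
$$
\|\theta_t-\theta^\circ\|^2\le\frac{2d_t}\alpha,\qquad\rho^2\|u_t-e\|^2\le\|v_t-\theta^\circ\|^2\le\frac{2c_t}\alpha.
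$$
Define
$$
Y=\sum\eta_t\left(\|u_t-e\|^2+\|a_t-e\|^2+\|v_t-\theta_t\|^2\right).
$$
The preceding bounds, (N1), and $S\le3$ give $\mathbb E[Y]\lesssim\mathbb E[d_T]$.

**Step 2: An almost monotone potential.** Let
$$
\psi_t=\|G_t\|-e^TG_t=\tfrac12\|G_t\|\,\|a_t-e\|^2,\qquad B_t=\|G_{t+1}\|-a_t^TG_{t+1}.
$$
Both are non-negative. The potential $\psi_t$ is modeled on the conserved quantity in Bouguer's classical pursuit problem with equal speeds. Since $\psi_t=(a_t-e)^TG_t$, we have the identity
$$
\psi_{t+1}=\psi_t+B_t+(a_t-e)^T(G_{t+1}-G_t).
$$
The last term is at most $\tau_u\eta_t\|a_t-e\|\,\|v_t-\theta_t\|$ in absolute value, and these bounds sum to at most $\tau_uY/2$. Set
$$
X=d_T+\psi_T+Y,\qquad\Delta=\mathbb E[d_T+\psi_T].
$$
Summing the identity from any time $t$ to $T$, and using Step 1, we obtain
$$
\max\psi_t\lesssim X,\qquad\sum B_t\lesssim X,\qquad\mathbb E[X]\lesssim\Delta.\tag{7}
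$$

Next, we show that $\|G_t\|\lesssim d_t+\psi_t+\gamma$. With $z=\theta^\circ-\theta_t$, we have $\|G_t\|\le\tau_u\|z\|+\gamma$, so the claim is immediate if $\tau_l\|z\|\le2\gamma$. Otherwise, $\|G_t\|\le2\tau_u\|z\|$, and strong convexity gives
$$
\frac{\tau_l}2\|z\|^2\le G_t^Tz=\|G_t\|\left(d_t+(a_t-e)^Tz\right)\le\|G_t\|d_t+\|z\|\sqrt{2\|G_t\|\psi_t}.
$$
Thus, $\|z\|\lesssim d_t+\sqrt{\|z\|\psi_t}$. This implies $\|z\|\lesssim d_t+\psi_t$, and the claim follows.

In particular, $\max\|G_t\|\lesssim X+\gamma$. Let $P_t=I_p-a_ta_t^T$. Since $\|P_tG_{t+1}\|^2\le2\|G_{t+1}\|B_t$, the bounds (7) yield
$$
\sum\|G_t\|^2\|P_tG_{t+1}\|^2\lesssim X(X+\gamma)^3.\tag{8}
$$

**Step 3: Each step passes its noise to the next gradient.** Let $\kappa=\tau_l/(2\tau_u)$. Let $A_t$ be the event that at least one of the following holds:
$$
\|u_t-e\|\ge s,\qquad\|u_t-a_t\|\ge\kappa,\qquad\|G_t\|\,\|P_tG_{t+1}\|\ge\frac{\tau_l\rho}{40}\eta_t\sigma_t.
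$$
We claim that $\mathbb P(A_t\mid\mathcal F_t)\ge1/4$. Put $y=\sigma_t/(10\|G_t\|)$. The claim is trivial if $\eta_t=0$, and follows from (N2) with $u=e$ if $y\ge s$. In the remaining case, define
$$
J(u)=\nabla F\big((1-\eta_t)\theta_t+\eta_tV(u)\big),
$$
so that $G_{t+1}=-J(u_t)$. If $A_t$ fails, then $u_t$ belongs to the $\mathcal F_t$-measurable set
$$
\mathcal N=\left\{u:\|u\|=1,\ \|u-a_t\|<\kappa,\ \|P_tJ(u)\|<\frac{\tau_l\rho\eta_ty}4\right\}.
$$

Take distinct $u,u'\in\mathcal N$, and let $x=V(u)-V(u')$. Since $u^Tx\ge0\ge u'^Tx$, and both vectors are within $\kappa$ of $a_t$, we have $|a_t^Tx|\le\kappa\|x\|$. Strong convexity and smoothness of $F$ then give
$$
x^TP_t(J(u)-J(u'))\ge(\tau_l-\kappa\tau_u)\eta_t\|x\|^2=\frac{\tau_l\eta_t}2\|x\|^2.
$$
Hence, $\|P_t(J(u)-J(u'))\|\ge\frac12\tau_l\rho\eta_t\|u-u'\|$, which forces $\|u-u'\|<y$. If $\mathcal N$ is non-empty, applying (N2) at any of its points shows that $\mathbb P(u_t\notin\mathcal N\mid\mathcal F_t)\ge1/4$. This proves the claim.

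**Step 4: Using the budget.** Let $Z=\sum\eta_t\mathbf 1_{A_t}$. Since $Z\le S$ and $\mathbb E[Z]\ge S/4$, we have $Z\ge S/8\ge1/64$ with probability at least $1/7$. On the other hand, the definition of $A_t$, Cauchy-Schwarz, (3), and (8) imply
$$
Z\lesssim\frac Y{s^2}+\sum\frac{\|G_t\|\,\|P_tG_{t+1}\|}{\sigma_t}\lesssim\frac X{s^2}+\sqrt{\frac{X(X+\gamma)^3}\nu}.
$$
By Markov's inequality, $X\le8\mathbb E[X]$ with probability at least $7/8$. The two events therefore intersect. Since $\mathbb E[X]\lesssim\Delta$, we conclude that
$$
\Delta\gtrsim s^2\qquad\text{or}\qquad\Delta(\Delta+\gamma)^3\gtrsim\nu.\tag{9}
$$
The first assertion follows, because $d_T+\psi_T\lesssim\|\theta_T-\theta^\circ\|+\gamma$.

**Step 5: The excess risk.** Suppose $-\nabla F(\theta^\circ)=\gamma e$. Then
$$
h_T\ge\gamma d_T+\frac{\tau_l}2\|\theta_T-\theta_*\|^2.
$$
Write $G_T=\gamma e+z$, where $\|z\|\le\tau_u\|\theta_T-\theta_*\|$. We have $\psi_T\le2\|z\|$. The inequality $2\gamma\|G_T\|\le\gamma^2+\|G_T\|^2$ also gives $\gamma\psi_T\le\|z\|^2/2$. Hence, $h_T\gtrsim(d_T+\psi_T)(d_T+\psi_T+\gamma)$, and Jensen's inequality gives
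$$
\mathbb E[h_T]\gtrsim R:=\Delta(\Delta+\gamma).
$$
Since $(\Delta+\gamma)^2\le2(R+\gamma^2)$, (9) implies $R\gtrsim s^4$ or $R(R+\gamma^2)\gtrsim\nu$. In the latter case, $R\gtrsim\nu/(\gamma^2+\sqrt\nu)$.

Finally, strong convexity and the optimality of $\theta_*$ give $\|\nabla F(\theta)\|\ge\tau_l\|\theta-\theta_*\|$ on $\mathcal C$. By smoothness, $\gamma\le(1+\tau_u/\tau_l)r$, which completes the proof. ∎

It remains to check the two conditions for Gaussian noise. By rotational symmetry, $\mathbb E[u_t\mid\mathcal F_t]=ma_t$ for some $m\le1$. Moreover, $m\ge0$: the density of $-g_t$ at a point with positive $a_t$-coordinate is at least its density at the mirror image. Thus,
$$
\mathbb E[\|u_t-e\|^2\mid\mathcal F_t]=2-2ma_t^Te\ge\min\{2,\|a_t-e\|^2\}\ge\tfrac12\|a_t-e\|^2,
$$
which is (N1).

Since $\|u_t-u\|\ge\|(I_p-uu^T)u_t\|$, Lemma 1(ii) with $x=1/10$ and $\lambda=\max\{\|G_t\|,\sigma_t\}$ gives (N2) with $s=1/10$. If $\theta_*$ is on the boundary, first-order optimality provides a unit vector $e$ with $\theta_*=V(e)$ and $-\nabla F(\theta_*)=\gamma e$. Theorem 2 now follows from Proposition 1. ∎

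### B.3 Proof of Corollary 1

For a constant rate $\eta\le1/2$, take
$$
T=\left\lceil\frac2\eta\log\frac3\nu\right\rceil,\qquad\sigma_t^{-2}=\frac\eta{4\nu}\left(1-\frac\eta4\right)^{T-1-t}.
$$
The schedule is non-degenerate, and (3) holds. Since $1-\eta/2\le(1-\eta/4)^2$, Theorem 1(i) gives
$$
\mathbb E[h_T]\le H+\nu h_0+\frac{12\nu}{\tau_u\eta^2}.\tag{10}
$$

For (i), choose $\eta=\min\{\frac12,\frac\alpha{4\tau_u}\max\{r,\nu^{1/4}\}\}$. Then $H=0$ if $r\ge\nu^{1/4}$, and $H\lesssim\sqrt\nu$ otherwise. Also, $h_0\lesssim1$, because $\|\nabla F\|\le r+2\tau_u/\alpha$ on $\mathcal C$. Thus, (10) matches Theorem 2(ii).

For (ii), the upper bound is (10) with $\eta=\nu^{1/4}/4$. For non-degenerate schedules, the lower bound is Theorem 2(ii) with $\|\theta_*\|=1$. A degenerate schedule falls into one of two cases:

- If some $\pi_t>3/4$, then $\|v_t\|=1$ and (2) give $\|\theta_T\|>1/2$. We take $\theta_*=0$.
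- If $\Pi_0>7/8$, then $\|\theta_T-\theta_0\|<1/4$. We take a unit vector $\theta_*$ at distance at least $1$ from $\theta_0$.

In both cases, $\|\theta_T-\theta_*\|>1/2$ almost surely. ∎

### B.4 Proof of Theorem 3

The minimizer is $e_1$. Let $d_T=1-e_1^T\theta_T$, $c_t=1-e_1^Tv_t$, and $z_t=\|P\theta_t\|$. Convexity and (2) give
$$
h_T\ge\frac\lambda3d_T,\qquad d_T=\Pi_0+\sum_t\pi_tc_t,\qquad c_t\ge\frac12\|Pv_t\|^2.
$$
Set $m=\lceil\log_2(1/\nu)\rceil$ and $s=1/(10m)$. Call step $t$ *typical* if
$$
\|Pv_t\|\ge s\min\{1,\max\{z_t,\sigma_t\}/\lambda\}.
$$
Since $|e_1^T\nabla F|\le\lambda$ on $\mathcal C$, Lemma 1(ii) shows that a step is typical with conditional probability at least $1-\frac1{2m}$. Call a step *short* if $\eta_t<3\lambda/s$, and *long* otherwise.

**Short steps.** By (3), at most $s/(12\lambda)$ steps have $\sigma_t^2\le s\lambda^2/12$. The short steps among them have total weight $\sum\pi_t\le1/4$. Every step with a larger noise level has $\mathbb E[c_t\mid\mathcal F_t]\ge s^3/48$. Therefore,
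$$
\sum_{t\text{ short}}\pi_t\le\frac14+\frac{48}{s^3}\mathbb E[d_T].\tag{11}
$$

**Long steps.** Fix a long step $t$, and let $I_t=\{j\ge0:t-m<j\le t\}$. All steps in $I_t$ are long, by monotonicity. With probability at least $1/2$, they are all typical, and we work on this event.

Note that $\sqrt\nu\le\min\{\sigma_i,\lambda\}$. If $i\in I_t$ and $z_i<\lambda$, then
$$
z_{i+1}\ge\eta_i\|Pv_i\|-z_i\ge f_i\max\{z_i,\sqrt\nu\},\qquad f_i:=\frac{s\eta_i}\lambda-1\ge2.\tag{12}
$$
This cannot happen $m$ times in a row, since $2^m\sqrt\nu>1$. As $z_0\ge\lambda$, there is therefore a last index $j\in I_t$ with $z_j\ge\lambda$. It satisfies $\|Pv_j\|\ge s$, so $c_j\ge s^2/2$.

We claim that $\pi_t\le16\pi_j/s$. We may assume $j<t$. Then
$$
\lambda>z_{j+1}\ge s\eta_j-(1-\eta_j)\ge s-2(1-\eta_j).
$$
For small $\nu$, we have $\lambda\le s/2$, so monotonicity gives $1-\eta_i\ge s/4$ for all $i\ge j$.

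By (12), we also have $\prod_{j<i\le t}f_i\le\nu^{-1/2}$. For small $\nu$, any index with $\eta_i>1/m$ has $f_i>\nu^{-1/4}$, so the product contains at most one such index. Consequently,
$$
\frac{\pi_t}{\pi_j}=\frac{\eta_t}{\eta_j}\prod_{j<i\le t}\frac1{1-\eta_i}\le\frac4s\left(1-\frac1m\right)^{-m}\le\frac{16}s,
$$
as claimed.

We have shown that $\pi_t\le32s^{-3}\sum_{j\in I_t}\pi_jc_j$ with probability at least $1/2$. Each index lies in at most $m$ windows $I_t$, so
$$
\sum_{t\text{ long}}\pi_t\le\frac{64m}{s^3}\mathbb E[d_T].\tag{13}
$$
Since $\Pi_0+\sum_t\pi_t=1$ and $\Pi_0\le d_T$, inequalities (11) and (13) show that $\mathbb E[d_T]$ is at least an absolute constant times $m^{-4}$. The result follows from $h_T\ge\lambda d_T/3$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4

The objective is $L_2$-Lipschitz and $\tau_u$-smooth, with $\tau_u=L_x^2\sup\Phi''$. Let $\Omega$ be the event that $\frac1n\sum_ix_ix_i^T\succeq\frac12\lambda_{\min}(\Sigma)I_p$. Applying Hoeffding's inequality to each entry gives $\mathbb P(\Omega^c)\lesssim\exp(-cn)$, for a constant $c>0$. On $\Omega$, the objective is strongly convex over $\mathcal B$, with
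$$
\tau_l=\tfrac12\Phi''(L_x\|\theta^*\|)\lambda_{\min}(\Sigma).
$$

Let $\Gamma=\|\nabla\mathcal L(\theta^*)\|$. The sample gradients at $\theta^*$ are centered, so $\mathbb E[\Gamma^2]\le L_2^2/n$. On $\Omega$, the minimizer $\widehat\theta$ over $\mathcal B$ satisfies $\|\widehat\theta-\theta^*\|\le\Gamma/\tau_l$. We also have $n\omega\ge\sqrt{\log n}$. Privacy in (i) and (iii) follows from Section 2.2.

**(i)** On $\Omega$, apply (10) with $\eta=\nu^{1/4}/2$. The expected excess risk given the data is $\lesssim\sqrt\nu\asymp\omega$. By strong convexity,
$$
\mathbb E[\|\theta_T-\theta^*\|\mid\mathcal D_n]\lesssim\sqrt\omega+\Gamma.
$$
Both errors are bounded by constants on $\Omega^c$, so taking expectations proves (i).

**(ii)** For large $n$, the event $\Omega\cap\{\Gamma\le2L_2/\sqrt n\}$ has probability at least $1/2$. Condition on a dataset in this event.

Suppose $D\ge\|\theta^*\|/2$, and let $\theta^\circ$ be the projection of $\theta^*$ onto $\mathcal C$. Both $\|\theta_T-\theta^\circ\|$ and $\|\theta^\circ-\theta^*\|$ are at most $\|\theta_T-\theta^*\|$. Also, $\|\nabla\mathcal L(\theta^\circ)\|\le\Gamma+\tau_u\|\theta^\circ-\theta^*\|$. Theorem 2(i), with $\alpha=1/\|\theta^*\|$ and $\rho=\|\theta^*\|/2$, gives
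$$
\mathbb E[\|\theta_T-\theta^*\|\mid\mathcal D_n]+n^{-1/2}\gtrsim\sqrt\omega.
$$
This inequality is immediate if $D<\|\theta^*\|/2$.

Since $n\omega\to\infty$, the conditional expectations of $\|\theta_T-\theta^*\|$ and $\|\theta_T-\widehat\theta\|$ are both $\gtrsim\sqrt\omega$ for large $n$. Strong convexity and Jensen's inequality then give the bound on the excess risk.

**(iii)** Let $r_0=\tau_l(\|\theta^*\|-D)/2$. By Hoeffding's inequality, $\Omega\cap\{\Gamma\le r_0\}$ fails with exponentially small probability, which is $O(\omega^2)$. On this event, every $\theta\in\mathcal C$ satisfies
$$
L_2\ge\|\nabla\mathcal L(\theta)\|\ge\tau_l\|\theta-\theta^*\|-\Gamma\ge r_0.
$$
Apply (10) with $\eta=\min\{1/2,r_0/(4D\tau_u)\}$ and $H=0$. This gives the upper bound $\nu\asymp\omega^2$, with $T\lesssim\log n$. Theorem 2(ii) gives the lower bound. ∎

### C.2 Proof of Theorem 5

**(i)** For $\theta\in\mathcal C$, the covariance of a sample gradient has trace at most
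$$
\mathbb E\big[(x^T(\theta-\theta^*))^2\|x\|^2\big]+\mathbb E[w^2]\operatorname{tr}(\Sigma)\lesssim p,
$$
by Cauchy-Schwarz in each coordinate. Each batch is independent of the current iterate. Lemma 2 and a union bound therefore show that, with probability at least $1-\zeta$, every step has $\|\xi_t\|^2\lesssim pT\log(1.4T/\zeta)/n$. Theorem 1(ii) gives $h_T\lesssim\sqrt{p/n}\,\log^2(n/\zeta)$, and strong convexity yields the result.

**(ii)** We verify (N1) and (N2) with $e=\theta^*$. Condition on $\mathcal F_t$, and write
$$
G=\theta^*-\theta_t,\qquad Q=I_p-a_ta_t^T,\qquad q=1+\|G\|^2,\qquad k=\lfloor n_t/b_t\rfloor.
$$
The negative sample gradients are $\ell_ix_i$, where $\ell_i=x_i^TG+w_i\sim N(0,q)$. Denote their block means by $\mu_j$.

*Symmetry.* Applying the orthogonal map $I_p-2Q$ to every $x_i$ preserves the law of the batch and leaves each $\ell_i$ unchanged. The geometric median commutes with this map, so the law of $u_t$ is invariant under it. Hence, $\mathbb E[u_t\mid\mathcal F_t]=ma_t$ with $m\le1$. Since $D\le1$, we have $a_t^Te\ge0$, and (N1) follows.

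The vector $u_t$ and its image are $2\|Qu_t\|$ apart, so one of them is at least $\|Qu_t\|$ away from any given $u$. For (N2), it thus suffices to bound $\|Qu_t\|$ from below with probability $1/2$.

*The orthogonal component.* Condition further on all $a_t^Tx_i$ and $w_i$. The vectors $Q\mu_j$ are then independent $N(0,s_j^2Q)$, where $s_j^2$ is $k^{-2}$ times the sum of $\ell_i^2$ over block $j$. We use the classical decomposition of a translation-equivariant estimator. Set
$$
\Lambda=\sum_js_j^{-2},\qquad\bar\mu=\Lambda^{-1}\sum_js_j^{-2}Q\mu_j.
$$
Then $\bar\mu\sim N(0,Q/\Lambda)$ is uncorrelated with, and hence independent of, the differences $\mu_j-\bar\mu$. By equivariance, $-g_t$ equals $\bar\mu$ plus a function of these differences. In particular, $g_t\ne0$ almost surely. Conditioning on the differences and applying Lemma 1(i), we have with probability at least $7/8$ that
$$
\|Qg_t\|\ge\frac1{16}\sqrt{\frac{p-1}\Lambda}.\tag{14}
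$$

Given only $\mathcal F_t$, each $s_j^2$ has the law of $q\chi_k^2/k^2$. If $k\ge3$, then $\mathbb E[s_j^{-2}]\le3k/q$, and we apply Markov's inequality. If $k\le2$, we use $\mathbb P(\chi_k^2\le x)\le\sqrt x$ with $x=(8b)^{-2}$, and a union bound. In either case, with probability at least $7/8$,
$$
\Lambda\le\frac{24kb_t}q\quad(k\ge3),\qquad\Lambda\le\frac{256b^3}q\quad(k\le2).\tag{15}
$$

*The norm.* Comparing the geometric median with the origin gives $\|g_t\|\le\frac2{b_t}\sum_j\|\mu_j\|$. Also,
$$
\mathbb E\|\mu_j\|^2\le\|G\|^2+\frac{(p+2)\|G\|^2+p}k\le\|G\|^2+\frac{2pq}k.
$$
By Markov's inequality, with probability at least $7/8$,
$$
\|g_t\|\le16\left(\|G\|+\sqrt{2pq/k}\right).\tag{16}
$$

Combining (14), (15), and (16), we have with probability at least $5/8$ that
$$
\|Qu_t\|\ge c_0\min\left\{b^{-3/2},\frac{\sqrt{p/n_t}}{\|G\|}\right\},
$$
for an absolute constant $c_0\in(0,1)$. Thus, (N2) holds with $s=c_0b^{-3/2}$ and $\sigma_t=10c_0\sqrt{p/n_t}$. These noise levels have budget $\nu=100c_0^2p/n$.

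If $D<1/2$, the error always exceeds $1/2$. Otherwise, apply Proposition 1 with $\theta^\circ=D\theta^*$, $\alpha=\tau_l=\tau_u=1$, and $\rho=1/2$. Both $\gamma=1-D$ and $\|\theta_T-\theta^\circ\|$ are at most $\|\theta_T-\theta^*\|$, which proves the bound for non-degenerate schedules. For $D=1$ and a degenerate schedule, the last argument of Appendix B.3 provides a $\theta^*\in\mathcal C$ with error greater than $1/2$. ∎
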